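# Hidden Linearity, Hidden Concavity, and Converse Lagrange Multiplier Theorems for Rich Classes of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear equality constraints and concave inequality constraints admit Lagrange multipliers however they are combined and whatever their right-hand sides. We ask which other classes of constraint functions have this property. Our main result concerns classes of continuously differentiable functions of $n\ge 3$ variables whose equality constraint gradients point in a dense set of directions at every point. All systems from such a class admit Lagrange multipliers if and only if there are local $C^1$ coordinates in which every equality constraint function is pseudolinear and every inequality constraint function is pseudoconcave. For these classes, quasinormality, quasiregularity, and admittance of an exact penalty are therefore necessary as well as sufficient. The coordinates need not exist if $n=2$ or if density holds only approximately.

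We also consider inequality constraints formed as nonnegative sums of $C^2$ functions from a library, applied to any number of scalar variables. If the library can bound a variable from both sides, multipliers always exist if and only if one change of the scalar variable makes the whole library concave. In a fixed dimension, for convex cones of $C^2$ functions whose gradients take all values at every point, the corresponding condition is local concavity along a common system of paths.

## 1. INTRODUCTION

Let $\Omega$ be an open subset of $\Re^n$, and let $\mathcal H$ and $\mathcal G$ be families of smooth (continuously differentiable) functions from $\Omega$ to $\Re$. We call $(\mathcal H,\mathcal G)$ a *constraint class*, and we study all the problems

$$
\begin{aligned}
&\text{minimize}\quad f(x)\\
&\text{subject to}\quad h_i(x)=\alpha_i,\ \ i=1,\ldots,m,\qquad g_j(x)\le\beta_j,\ \ j=1,\ldots,r,
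\end{aligned}\tag{1.1}
$$

where $m,r\ge0$, $h_i\in\mathcal H$, $g_j\in\mathcal G$, and the scalars $\alpha_i,\beta_j$ are arbitrary. The constraints of such a problem form a *system* from the class. A prime denotes transposition, and a dot denotes differentiation with respect to a scalar. The norm is Euclidean, $e_j$ is the $j$th unit vector, and $[x,z]$ is the segment joining $x$ and $z$.

We use the terminology of Bertsekas and Ozdaglar [BeO02]. Let $x^*$ be feasible, and consider pairs $(\lambda,\mu)$ with $\mu\ge0$ and $\mu_j=0$ whenever $g_j(x^*)<\beta_j$. The system *admits Lagrange multipliers* at $x^*$ if, whenever $f$ is smooth and $x^*$ is a local minimum of (1.1), some such pair satisfies

$$
\nabla f(x^*)+\sum_i\lambda_i\nabla h_i(x^*)+\sum_j\mu_j\nabla g_j(x^*)=0 .
$$

It *admits an exact penalty* at $x^*$ if, whenever $f$ is smooth and $x^*$ is a strict local minimum of (1.1), $x^*$ locally minimizes

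$$
f+c\Big(\sum_i|h_i-\alpha_i|+\sum_j\max\{0,g_j-\beta_j\}\Big)
$$

for some $c>0$. It is *quasiregular* at $x^*$ if the tangent cone of the feasible set equals the cone defined by the linearized active constraints.

The system is *pseudonormal* at $x^*$ if there is no pair $(\lambda,\mu)$ with

$$
\sum_i\lambda_i\nabla h_i(x^*)+\sum_j\mu_j\nabla g_j(x^*)=0\tag{1.2}
$$

such that $\sum_i\lambda_i(h_i(x)-\alpha_i)+\sum_j\mu_j(g_j(x)-\beta_j)$ is positive at points arbitrarily close to $x^*$. It is *quasinormal* at $x^*$ if there is no nonzero pair satisfying (1.2) for which all the terms of this sum with nonzero coefficients are simultaneously positive at such points. By Hestenes [Hes75] and [BeO02], Sections 3 and 4,

$$
\text{pseudonormal}\ \Rightarrow\ \text{quasinormal}\ \Rightarrow\
\left\{\begin{matrix}\text{quasiregular}\\ \text{exact penalty}\end{matrix}\right\}
\ \Rightarrow\ \text{Lagrange multipliers},\tag{1.3}
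$$

where each of the two properties in braces implies the last one.

**Definition 1:** A constraint class has one of these properties *unconditionally* if every system from the class has it at every feasible point.

Among the classical constraint qualifications, one stands apart. Linear independence and the Mangasarian–Fromovitz condition must be tested at a point that is usually unknown. The condition that the $h_i$ be linear and the $g_j$ concave, called CQ3 in [BeO02], concerns only the kind of functions used, and so it gives multipliers unconditionally.

CQ3 can be relaxed in two simple ways. A smooth function $g$ on an open convex set is *pseudoconcave* if

$$
g(z)>g(y)\quad\Rightarrow\quad\nabla g(y)'(z-y)>0,
$$

and $h$ is *pseudolinear* if $h$ and $-h$ are pseudoconcave. The level sets of a nonconstant pseudolinear function are hyperplane sections. One may use these functions in place of concave and linear ones (Mangasarian [Man69]). One may also change coordinates, since all the properties in (1.3) are local and invariant under $C^1$ diffeomorphisms. The purpose of this paper is to show that, for sufficiently rich classes, there are no other possibilities.

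The theory of constraint qualifications has mostly dealt with one system at one point. In that setting, Gould and Tolle [GoT71] characterized the admittance of multipliers by an equality of polar cones. Later work has provided increasingly weak sufficient conditions, including constant rank conditions [AHS12] and directional forms of pseudonormality and quasinormality [BYZ19], [BCH22]. We know of no earlier result that derives the form of the constraint functions from the existence of multipliers.

The closest results that we know come from two other subjects. In geometry, a space of dimension at least three with enough planes is projectively flat. Cartan's axiom of planes [Car46] is a Riemannian version of this principle, and the embedding theorems for convexity spaces [CaK78], [Cop98] are synthetic versions. These theorems start from a smooth metric or from incidence axioms, and we have neither. Our class may be countable, two points need not lie on a common level set, and the functions are only $C^1$. We must also produce a diffeomorphism, because a homeomorphism does not preserve multipliers.

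In generalized convexity, Martínez-Legaz [Mar09] showed that finitely many functions are invex with a common kernel exactly when the stationary points of their nonnegative combinations are global minima. This gives a first order inequality, but no coordinates or paths. Wang and Ye [WaY24] study when a single function is convex for some connection. Nesterov ([Nes04], Section 2.1.1) derives convexity from a similar stationarity property, under the assumption that the class already contains the linear functions. In our results the linear structure is a conclusion.

In Section 2, we state the main result, Prop. 1, which characterizes the dense classes in dimension $n\ge3$ that admit multipliers unconditionally. We then derive a nonlinear form of Farkas' Lemma from the existence of multipliers. In Section 3, we use it to construct the coordinates. In Section 4, we treat rich classes of $C^2$ inequality constraints that are closed under addition, for which pseudonormality turns out to be necessary. Section 5 contains examples showing the role of the assumptions.

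## 2. DENSE CLASSES AND A NONLINEAR FARKAS LEMMA

**Definition 2:** The class $(\mathcal H,\mathcal G)$ is *dense* if for every $x\in\Omega$, the set $\{t\nabla h(x)\mid t\in\Re,\ h\in\mathcal H\}$ is dense in $\Re^n$.

For example, a class is dense if $\mathcal H$ contains the linear functions with integer coefficients. We do not assume that $\mathcal H$ is closed under addition or that it depends continuously on a parameter. The family $\mathcal G$ may be empty.

**Proposition 1:** Let $n\ge3$, and let $(\mathcal H,\mathcal G)$ be a dense constraint class. The following are equivalent:

(a) The class admits Lagrange multipliers unconditionally.

(b) The class is unconditionally quasiregular.

(c) The class admits an exact penalty unconditionally.

(d) The class is unconditionally quasinormal.

(e) For every $x^*\in\Omega$, there is a $C^1$ diffeomorphism $\Psi$ from an open ball $Y\subset\Re^n$ onto a neighborhood of $x^*$ such that $h\circ\Psi$ is pseudolinear on $Y$ for all $h\in\mathcal H$, and $g\circ\Psi$ is pseudoconcave on $Y$ for all $g\in\mathcal G$.

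Note that in (e), one map and one neighborhood serve the entire class.

To see that (e) implies (d), work in the coordinates $y$, and suppose that quasinormality fails at $y^*$. Pseudoconcavity then gives a point $y$ such that $\lambda_i\nabla h_i(y^*)'(y-y^*)>0$ and $\mu_j\nabla g_j(y^*)'(y-y^*)>0$ for all the nonzero $\lambda_i$ and $\mu_j$. Adding these inequalities contradicts (1.2). In view of (1.3), it remains to show that (a) implies (e). This occupies the present section and the next, and we assume (a) throughout both.

We enlarge $\mathcal H$ so that it is closed under $h\mapsto ah+b$ for $a\neq0$, which does not affect (a). The gradients of its members are then dense in $\Re^n$ at each point. Hence any members with linearly independent gradients at a point can be completed to a local coordinate system consisting of members of $\mathcal H$. We refer to these as *$\mathcal H$-coordinates*.

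An *$\mathcal H$-curve* is a smooth curve $\gamma$, defined on an open interval and with $\dot\gamma\neq0$, along which some $n-1$ members of $\mathcal H$ are constant and have linearly independent gradients. Assumption (a) enters only through the following lemma.

**Lemma 1:** Let $\gamma$ be an $\mathcal H$-curve, let $g\in\mathcal H\cup\mathcal G$, and let $\phi=g\circ\gamma$.

(a) If $\dot\phi(s)\le0$, then $\dot\phi(t)\le0$ for all $t>s$.

(b) If $g\in\mathcal H$ and $\dot\phi$ vanishes somewhere, then $\phi$ is constant.

**Proof:** (a) Suppose that $\dot\phi(s)\le0<\dot\phi(t)$ with $s<t$, and let $s_0$ be the last zero of $\dot\phi$ in $[s,t)$. Then $\phi>\phi(s_0)$ on $(s_0,t]$. Take the $n-1$ equations that define $\gamma$, and add the constraint $g=\phi(s_0)$ if $g\in\mathcal H$, or $g\le\phi(s_0)$ otherwise. Near $\gamma(s_0)$, all feasible points have the form $\gamma(\sigma)$ with $\sigma\le s_0$ and $\sigma$ near $s_0$. Thus $\gamma(s_0)$ is a local minimum of $f(x)=-v'x$, where $v=\dot\gamma(s_0)$. All the constraint gradients at this point are orthogonal to $v$, so there are no Lagrange multipliers, a contradiction.

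(b) Apply (a) to $g$ and $-g$, with both orientations of $\gamma$. **Q.E.D.**

**Lemma 2:** Let $h_1,\ldots,h_k\in\mathcal H$, $0\le k\le n$, have linearly independent gradients at $p$, and let $M=\{x\mid h_i(x)=h_i(p),\ i=1,\ldots,k\}$. If $h\in\mathcal H$ and $\nabla h(p)$ lies in the span of these gradients, then $h$ is constant on $M$ near $p$.

**Proof:** We use downward induction on $k$. The case $k=n$ is trivial, and the case $k=n-1$ follows from Lemma 1(b). Let $k\le n-2$, and use $\mathcal H$-coordinates with $p=0$ and $x_i=h_i-h_i(p)$ for $i\le k$. By density, there are $a,b\in\mathcal H$ that vanish at $0$ and satisfy there

$$
\frac{\partial a}{\partial x_{k+1}}>0,\qquad \frac{\partial a}{\partial x_{k+2}}>0,\qquad \frac{\partial b}{\partial x_{k+1}}>0,\qquad \frac{\partial b}{\partial x_{k+2}}<0 .
$$

By the induction hypothesis, $h=h(0)$ at all points of $M$ near $0$ where $a$ or $b$ vanishes.

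Let $x\in M$ be near $0$. On each of the lines $x+te_{k+1}$ and $x+te_{k+2}$, the functions $a$ and $b$ have zeros $t_a,t_b=O(\|x\|)$. We have $t_at_b\le0$ on the first line if $a(x)b(x)\le0$, and on the second line if $a(x)b(x)\ge0$. Select a line on which $t_at_b\le0$. If $t_a=t_b$, both are zero and $h(x)=h(0)$. Otherwise, Rolle's theorem and Lemma 1(b) show that $h$ is constant between the two zeros, and again $h(x)=h(0)$. **Q.E.D.**

We say that finitely many vectors are *positively dependent* if a nontrivial nonnegative combination of them is zero. By Gordan's theorem, this fails exactly when some vector has a positive inner product with each of them.

**Lemma 3:** If finitely many functions $h_j\in\mathcal H$ have positively dependent gradients at $p$, then no $x$ near $p$ satisfies $h_j(x)>h_j(p)$ for all $j$.

**Proof:** Take a dependence with minimal support, say $\sum_{j=0}^k\mu_j\nabla h_j(p)=0$ with all $\mu_j>0$. By minimality, $\nabla h_1(p),\ldots,\nabla h_k(p)$ are linearly independent. Use $\mathcal H$-coordinates with $p=0$ and $x_j=h_j-h_j(p)$ for $j=1,\ldots,k$. In a small cube around $0$, we have $\partial h_0/\partial x_j<0$ for these $j$, and by Lemma 2, $h_0=h_0(0)$ where $x_1=\cdots=x_k=0$. Hence $x_1,\ldots,x_k>0$ implies $h_0(x)\le h_0(0)$. **Q.E.D.**

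The neighborhood in Lemma 3 depends on the functions involved. We remove this dependence by a mountain pass argument (see [TSH26] for a related argument for a single invex function). Fix $x^*\in\Omega$, and choose $\mathcal H$-coordinates centered at $x^*$, scaled so that their range contains $[-2,2]^n$. Let $U=[-1,1]^n$.

**Lemma 4:** For any $h_1,\ldots,h_m\in\mathcal H$, the set $\{x\in U\mid h_j(x)\ge0,\ j=1,\ldots,m\}$ is connected.

**Proof:** Scale the $h_j$ so that $|h_j|\le1/2$ on $[-2,2]^n$. Add the $2n$ functions $1\pm x_i$ to the list, and let $\phi=\min_jh_j$ on $[-2,2]^n$. The set in question is $\{\phi\ge0\}$. We have $\phi\ge-1/2$ on $U$, and $\phi\le-1$ on the boundary of the larger cube.

Let $p,q\in\{\phi\ge0\}$, and let $c$ be the supremum of the $t$ for which $p$ and $q$ lie in the same component of $\{\phi\ge t\}$. Then $c\ge-1/2$. For $t<c$ these components are nested, compact, and connected. Their intersection $D$ is therefore a compact connected subset of $\{\phi\ge c\}$ that contains $p$ and $q$ and lies in $(-2,2)^n$. It suffices to rule out $c<0$.

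Assume that $c<0$. Let $Z$ be the set of $z\in D$ such that $\phi(z)=c$ and the gradients $\nabla h_j(z)$ with $h_j(z)=c$ are positively dependent. This set is closed. By Lemma 3, every $z\in Z$ is a local maximum of $\phi$. All points of $D$ near $z$ are then local maxima with value $c$, so they belong to $Z$ by Gordan's theorem. Thus $Z$ is open and closed in $D$. Since $p\notin Z$, it is empty.

Gordan's theorem and a partition of unity now give a continuous vector field $v$ on $D$ with $\nabla h_j(z)'v(z)>0$ whenever $h_j(z)=c$. By compactness, $\phi(z+tv(z))>c$ for all $z\in D$ and all sufficiently small $t>0$. Fix such a $t$. The set $\{z+tv(z)\mid z\in D\}$, together with the segments $[p,p+tv(p)]$ and $[q,q+tv(q)]$, is compact and connected, and $\phi>c$ on it. This contradicts the definition of $c$. **Q.E.D.**

For $p,x\in U$, define

$$
I(p,x)=\big\{y\in U\mid h(y)\ge\min\{h(p),h(x)\}\ \text{ for all } h\in\mathcal H\big\}.
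$$

Since $\mathcal H=-\mathcal H$, each $h(y)$ with $y\in I(p,x)$ lies between $h(p)$ and $h(x)$. In particular, $I(p,x)$ is contained in the coordinate box with opposite corners $p$ and $x$. By Lemma 4, it is the intersection of a downward directed family of compact connected sets, so it is compact and connected. It follows that $I(p,x)=[p,x]$ when $p$ and $x$ differ in only one coordinate.

For linear functions, $\nabla h(p)'(x-p)>0$ implies $h(x)>h(p)$. The next lemma provides a substitute for the vector $x-p$ that works for all $h\in\mathcal H$ at once.

**Lemma 5:** For distinct $p,x\in U$, there is a unique unit vector $\eta(p,x)$ such that

$$
\nabla h(p)'\eta(p,x)>0\quad\Rightarrow\quad h(x)>h(p),\qquad\forall\ h\in\mathcal H.\tag{2.1}
$$

Furthermore:

(a) $\eta(p,y)=\eta(p,x)$ for all $y\in I(p,x)$ with $y\ne p$.

(b) $\eta$ is continuous, and $\eta(p,x)-(x-p)/\|x-p\|\to0$ uniformly as $\|x-p\|\to0$.

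(c) If $y\in I(x,z)$, $p\notin\{x,y,z\}$, and $\eta(p,x)\ne-\eta(p,z)$, then $\eta(p,y)$ is a nonnegative combination of $\eta(p,x)$ and $\eta(p,z)$.

**Proof:** Since $I(p,x)$ is connected, it contains points $y^k\ne p$ that converge to $p$. Let $\eta$ be a limit point of $(y^k-p)/\|y^k-p\|$. If $\nabla h(p)'\eta>0$, then $h(y^k)>h(p)$ for some $k$, so $h(x)>h(p)$. This proves existence.

By density, for distinct unit vectors $v,w$ there is an $h\in\mathcal H$ with

$$
\nabla h(p)'v>0>\nabla h(p)'w.\tag{2.2}
$$

If both vectors satisfied (2.1), we would have $h(x)>h(p)>h(x)$. This proves uniqueness. Part (a) follows, because $\eta(p,y)$ satisfies (2.1).

For (b), let $p^k\to p$, $x^k\to x$, and $\eta(p^k,x^k)\to v$. If $x\neq p$, set $w=\eta(p,x)$. If $x=p$, pass to a subsequence along which $(x^k-p^k)/\|x^k-p^k\|$ has a limit $w$. Suppose that $v\ne w$, and choose $h$ as in (2.2). The first inequality gives $h(x^k)>h(p^k)$ for large $k$. The second gives $h(x^k)<h(p^k)$ for large $k$, by continuity if $x\ne p$ and by the mean value theorem if $x=p$. Hence $v=w$, and (b) follows by compactness.

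If (c) failed, some vector $\xi$ would satisfy $\xi'\eta(p,y)<0$, $\xi'\eta(p,x)\ge0$, and $\xi'\eta(p,z)\ge0$. Adding a small positive multiple of $\eta(p,x)+\eta(p,z)$ makes all three inequalities strict, so we may take $\xi=\nabla h(p)$ with $h\in\mathcal H$. Then $h(y)<h(p)<\min\{h(x),h(z)\}$, contradicting $y\in I(x,z)$. **Q.E.D.**

We call $W\subset U$ *$\mathcal H$-convex* if it contains $I(x,z)$ for all $x,z\in W$.

**Lemma 6:** Let $P\subset\Re^n$ be obtained by fixing some of the coordinates, let $W\subset P\cap U$ be closed and $\mathcal H$-convex, and let $z\in W$. Suppose that for each free coordinate $j$ and each sign, there is a $w\in W$, $w\ne z$, with $\|\eta(z,w)\mp e_j\|<1/\sqrt n$. Then $W$ is a neighborhood of $z$ in $P$.

**Proof:** Otherwise, there are points $y^k\in P\setminus W$ converging to $z$. Let $z^k$ be a point of $W$ nearest to $y^k$, and assume that $\nu^k=(y^k-z^k)/\|y^k-z^k\|$ converges to $\nu$. Let $w\in W$, $w\ne z$. By Lemma 5(a) and (b), for large $k$ the vector $\eta(z^k,w)$ is tangent at $z^k$ to $I(z^k,w)\subset W$. Hence $(\nu^k)'\eta(z^k,w)\le0$, and in the limit $\nu'\eta(z,w)\le0$. On the other hand, $|\nu_j|\ge1/\sqrt n$ for some free coordinate $j$, so the hypothesis gives a $w$ with $\nu'\eta(z,w)>0$. **Q.E.D.**

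## 3. CONSTRUCTION OF THE LINEARIZING COORDINATES

One may think of $\eta(p,x)$ as the direction in which an observer at $p$ sees $x$. By Lemma 5(c), the sets $I(x,z)$ look straight to the observer. We will build the coordinates from the views of two observers, borrowing the idea of projective reconstruction from two images [HaZ04].

Let $L=20n$ and $Q=[-L-2,L+2]^n$. Let $\epsilon>0$ be sufficiently small in terms of $n$. The constants implicit in $O(\epsilon)$ will depend only on $n$. By Lemma 5(b), after dilating the coordinates we may assume that $Q\subset U$ and

$$
\left\|\eta(x,z)-\frac{z-x}{\|z-x\|}\right\|\le\epsilon,\qquad\forall\ x,z\in Q,\ x\ne z.\tag{3.1}
$$

Write vectors as $x=(\bar x,x_n)$ with $\bar x\in\Re^{n-1}$, and place the observers at $p=(0,-2)$ and $q=(e_1,-2)$. For $c\in\{p,q\}$ and $x\in Q$ with $|x_n|\le1$, we have $\eta_n(c,x)>0$, and we define

$$
\pi_c(x)=\frac{\bar\eta(c,x)}{\eta_n(c,x)}=\frac{\bar x-\bar c}{x_n+2}+O(\epsilon).
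$$

This map is continuous. Lemma 5(c) and the connectedness of $I(x,z)$ give

$$
\pi_c\big(I(x,z)\big)=\big[\pi_c(x),\pi_c(z)\big].\tag{3.2}
$$

The next lemma is the first point where we need $n\ge3$.

**Lemma 7:** For $c\in\{p,q\}$ and $|t|\le1$, the map $\pi_c$ is one-to-one on $[-2,2]^{n-1}\times\{t\}$.

**Proof:** Identify the slice $\{x\in Q\mid x_n=t\}$ with a cube $D\subset\Re^{n-1}$, and let $\pi=(t+2)\pi_c+\bar c$. Then $\pi(x)=x+O(\epsilon)$ on $D$, and $\pi$ satisfies (3.2).

Suppose that $\pi(a)=\pi(b)$ for distinct $a,b\in[-2,2]^{n-1}$. After relabeling, we may assume that $a_1<b_1$. Let $E$ be the hyperplane of $\Re^{n-1}$ through $\pi(a)$ and the points $\pi(a+Le_j)$, $j=2,\ldots,n-1$. It is the zero set of an affine function $\ell$ such that

$$
\theta(x):=\ell\big(\pi(x)\big)=x_1-a_1+O(\epsilon),\qquad x\in D.
$$

By (3.2), $\theta$ is monotone along every segment parallel to a coordinate axis.

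*Step 1: $\theta=0$ on $\{x\in(-4,4)^{n-1}\mid x_1=a_1\}$.* The set $W=\{x\in D\mid x_1=a_1,\ \theta(x)=0\}$ is closed and $\mathcal H$-convex. It contains $a$ and $a+Le_j$ for $j\ge2$. It also contains $a-Le_j$, since $\pi(a)$ lies strictly between $\pi(a-Le_j)$ and $\pi(a+Le_j)$. For $z\in W\cap(-4,4)^{n-1}$, we have $\|z-a\|\le6\sqrt n$, so by (3.1),

$$
\|\eta(z,a\pm Le_j)\mp e_j\|\le\frac{12\sqrt n}{L}+\epsilon<\frac1{\sqrt n}.
$$

By Lemma 6, $W\cap(-4,4)^{n-1}$ is open as well as closed in the connected set under consideration, so the two sets are equal.

*Step 2: $\theta=0$ on $S=\{x\in(-2,2)^{n-1}\mid a_1<x_1<b_1\}$.* We have $\theta>0$ where $x_1=L+2$. Step 1 and monotonicity therefore give $\theta\ge0$ on $\{x\in(-4,4)^{n-1}\mid x_1=b_1\}$.

Suppose that $\theta(x)=0$ for some $x\in[-2,2]^{n-1}$ with $x_1=b_1$. Fix $j\ge2$, and let $x^\pm$ be obtained from $x$ by replacing $x_j$ with $\pm3$. Since $\pi(x)$ lies strictly between $\pi(x^-)$ and $\pi(x^+)$, and $\theta(x^\pm)\ge0$, we obtain $\theta=0$ on $[x^-,x^+]$. Starting from $x=b$ and taking $j=2,\ldots,n-1$ in turn, we see that $\theta=0$ on $\{x\in[-2,2]^{n-1}\mid x_1=b_1\}$. Monotonicity in $x_1$ and Step 1 give the claim.

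*Step 3: $\pi$ is locally constant on $S$.* Let $z\in S$, and consider the closed $\mathcal H$-convex set $W=\{x\in D\mid\pi(x)=\pi(z)\}$. Let $w\in D$ satisfy $\theta(w)\ne0$. A point $y\in I(z,w)$ close to $z$ lies in $S$, so

$$
\pi(y)\in E\cap[\pi(z),\pi(w)]=\{\pi(z)\}.
$$

Thus $\eta(z,w)=\eta(z,y)$ for some $y\in W$, $y\ne z$. Since $\theta(z)=0$, we have $z_1-a_1=O(\epsilon)$, so this applies to $w=z\pm e_1$ and to $w=z+e_1\pm Le_j$, $j\ge2$. The resulting directions are within $2/L+\epsilon$ of $\pm e_1$ and $\pm e_j$, respectively. By Lemma 6, $W$ is a neighborhood of $z$.

It follows that $\pi$ is constant on $S$. But $n-1\ge2$, and $S$ has width $4$ in the direction $e_2$. This contradicts $\pi(x)=x+O(\epsilon)$. **Q.E.D.**

**Lemma 8:** There is a homeomorphism $\Psi$ from an open ball $Y\subset\Re^n$ onto an open neighborhood of $x^*=0$ such that

$$
\Psi\big([y,z]\big)\subset I\big(\Psi(y),\Psi(z)\big),\qquad\forall\ y,z\in Y.\tag{3.3}
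$$

**Proof:** Let $V=(-1,1)^n$ and $\Sigma=[-2,2]^{n-1}\times\{-1\}$. Both sets are $\mathcal H$-convex. By Lemma 7, $\pi_p$ and $\pi_q$ map the compact set $\Sigma$ homeomorphically onto their images.

For $x\in V$, the connected set $I(q,x)$ contains a point $b(x)\in\Sigma$. By Lemma 5(a), $\pi_q(b(x))=\pi_q(x)$, so $b(x)$ is unique and continuous in $x$. If $w\in I(x,z)$, then by (3.2),

$$
\pi_q\big(b(w)\big)\in\big[\pi_q(b(x)),\pi_q(b(z))\big]=\pi_q\big(I(b(x),b(z))\big),
$$

so $b(w)\in I(b(x),b(z))$. Hence both of the maps

$$
A(x)=\pi_p(x),\qquad B(x)=\pi_p\big(b(x)\big)
$$

send $I(x,z)$ into the segment joining the images of $x$ and $z$.

Since $p_n=q_n$, Eq. (2.1) with $h=\pm x_n$ gives $\eta(p,q)=(d,0)$ for some unit vector $d\in\Re^{n-1}$. Since $b(x)\in I(q,x)$, Lemma 5(c) shows that $\eta(p,b(x))$ is a nonnegative combination of $\eta(p,x)$ and $(d,0)$. Therefore

$$
B(x)=A(x)+s(x)d\tag{3.4}
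$$

for a continuous scalar function $s$. Define $\Phi:V\to\Re^n$ by $\Phi(x)=(A(x),s(x))$.

We claim that $\Phi$ is one-to-one. Suppose that $\Phi(x)=\Phi(z)$ with $x\ne z$ and $x_n\le z_n$. Then $\pi_p(x)=\pi_p(z)$. Also $B(x)=B(z)$, so $b(x)=b(z)$ and $\pi_q(x)=\pi_q(z)$. For $c\in\{p,q\}$, the set $I(c,z)$ contains a point with last coordinate $x_n$. This point has the same image under $\pi_c$ as $z$, so it equals $x$ by Lemma 7. Lemma 5(a) now gives $\eta(z,p)=\eta(z,x)=\eta(z,q)$. This contradicts (3.1), because the directions of $p-z$ and $q-z$ are bounded apart for $z\in V$.

By invariance of domain, $\Phi$ is a homeomorphism onto an open set. Let $Y$ be an open ball in this set centered at $\Phi(0)$, and let $\Psi=\Phi^{-1}$ on $Y$.

Take $x,z\in\Psi(Y)$ such that $A(z)-A(x)$ is not a multiple of $d$, and let $w\in I(x,z)$. For some $\sigma,\tau\in[0,1]$,

$$
A(w)=(1-\sigma)A(x)+\sigma A(z),\qquad B(w)=(1-\tau)B(x)+\tau B(z).
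$$

By (3.4), $(\tau-\sigma)(A(z)-A(x))$ is a multiple of $d$. Hence $\sigma=\tau$ and $\Phi(w)\in[\Phi(x),\Phi(z)]$. By connectedness, $\Phi(I(x,z))$ is this entire segment. Since $n-1\ge2$, we have proved (3.3) for a dense set of pairs in $Y\times Y$. The inequalities defining $I$ are preserved in the limit, so (3.3) holds for all pairs. **Q.E.D.**

We can now describe the level sets. By Lemma 2 with $k=0$, the stationary points of any $h\in\mathcal H$ form an open and closed set. So either $h$ is constant on $\Psi(Y)$, or it has no stationary point there.

In the second case, let $c$ be a value of $h\circ\Psi$. The sets $\{h\circ\Psi>c\}$ and $\{h\circ\Psi<c\}$ are nonempty and open, and they are convex by (3.3). They therefore lie on opposite open sides of a hyperplane. Since $h\circ\Psi$ has no local extrema, it cannot take the value $c$ on either side. Thus *the level sets of $h\circ\Psi$ are hyperplane sections of $Y$.*

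**Lemma 9:** The map $\Psi$ is a $C^1$ diffeomorphism.

**Proof:** Fix a unit vector $e$. By (3.3) and Lemma 5, the vector $u(y)=\eta(\Psi(y),\Psi(y+te))$ does not depend on the choice of $t>0$ with $y+te\in Y$, and it is continuous in $y$. With $\delta_t(y)=\|\Psi(y+te)-\Psi(y)\|$, Lemma 5(b) gives

$$
\Psi(y+te)-\Psi(y)=\delta_t(y)\big(u(y)+o(1)\big),\qquad t\downarrow0.\tag{3.5}
$$

Let $\sigma^+(y)$ and $\sigma^-(y)$, with values in $[0,\infty]$, be the upper and lower limits of $\delta_t(y)/t$ as $t\downarrow0$. We claim that for each $y^0\in Y$,

$$
\kappa(y)^{-1}\sigma^\pm(y^0)\le\sigma^\pm(y)\le\kappa(y)\,\sigma^\pm(y^0),\qquad\text{where }\kappa(y)\to1\text{ as }y\to y^0.\tag{3.6}
$$

Let $h\in\mathcal H$ be such that $a(y)=\nabla h(\Psi(y))'u(y)$ is positive at $y^0$, and hence on a ball in $Y$ of some radius $2\rho$ around $y^0$. By (2.1), $h\circ\Psi$ is strictly increasing in the direction $e$ on this ball. Take $y,z$ near $y^0$ in the same level set of $h\circ\Psi$. For small $t>0$, define $\tau=\tau(t)>0$ by

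$$
h\big(\Psi(z+\tau e)\big)=h\big(\Psi(y+te)\big).
$$

The function $\tau$ is continuous and increasing, and tends to $0$ with $t$. By (3.5),

$$
\delta_\tau(z)\big(a(z)+o(1)\big)=\delta_t(y)\big(a(y)+o(1)\big).\tag{3.7}
$$

If $\tau\ne t$, the point $y+\frac{t}{t-\tau}(z-y)$ is an affine combination of $y$ and $z$, and also of $y+te$ and $z+\tau e$. It lies on the hyperplanes of two different level sets, so it is outside $Y$. Hence

$$
|\tau/t-1|\le\|z-y\|/\rho.\tag{3.8}
$$

Equations (3.7) and (3.8) show that $\sigma^\pm(z)$ and $\sigma^\pm(y)$ agree up to a factor that tends to $1$ as $y,z\to y^0$.

By density, there are two such functions $h_1,h_2$ with linearly independent gradients at $\Psi(y^0)$. For $y$ near $y^0$, there is a point $z$ on the level set of $h_1\circ\Psi$ through $y^0$ and on the level set of $h_2\circ\Psi$ through $y$, with $z\to y^0$ as $y\to y^0$. Applying the preceding comparison twice proves (3.6).

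By (3.3), each coordinate of $\Psi$ is monotone along every line. Monotone functions are differentiable almost everywhere, so $\sigma^+=\sigma^-<\infty$ on a dense subset of $Y$. By (3.6), this holds everywhere, the common value $\sigma$ is continuous, and its zero set is open.

Thus $\Psi$ has the continuous right derivative $\sigma u$ in the direction $e$, which is then its ordinary derivative in that direction. Since $\Psi$ is one-to-one, $\sigma$ cannot vanish on a nonempty open set, so it vanishes nowhere. As $e$ was arbitrary, $\Psi$ is smooth and its Jacobian is nonsingular. **Q.E.D.**

**Proof of Prop. 1:** It remains to verify (e) for $\Psi$, and we work in the coordinates $y$. Fix $y\in Y$. Call $v\ne0$ *admissible* if it is orthogonal to $n-1$ linearly independent gradients $\nabla h_i(y)$ with $h_i\in\mathcal H$. Admissible vectors are dense in $\Re^n$.

For such a $v$, the part of the line $y+tv$ in $Y$ lies in the level hyperplanes of the $h_i$ through $y$. Along it, the gradients of the $h_i$ are nonzero normals to these same hyperplanes, so it is an $\mathcal H$-curve.

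Let $g\in\mathcal H\cup\mathcal G$, and suppose that $g(z)>g(y)$. For admissible $v$ close to $z-y$, we have $g(y+v)>g(y)$, so $\nabla g(y)'v>0$ by Lemma 1(a). The linear function $v\mapsto\nabla g(y)'v$ is therefore nonzero, and it is nonnegative on a neighborhood of $z-y$. Hence $\nabla g(y)'(z-y)>0$. Thus $g$ is pseudoconcave, and since $\mathcal H=-\mathcal H$, the members of $\mathcal H$ are pseudolinear. **Q.E.D.**

Note that (a) was used only for systems of $n$ constraints, with at most one inequality, and for linear cost functions.

The coordinates in (e) are locally unique up to a projective transformation. Indeed, by density, a point $w$ lies on $[y,z]$ exactly when $h(\Psi(w))$ lies between $h(\Psi(y))$ and $h(\Psi(z))$ for all $h\in\mathcal H$. The transition between two such coordinate systems therefore preserves collinearity. One then applies the local fundamental theorem of projective geometry [Shi95]: a continuous one-to-one map from a connected open subset of $\Re^n$ into $\Re^n$, $n\ge2$, that sends collinear points to collinear points is projective.

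## 4. PSEUDONORMALITY AND HIDDEN CONCAVITY

We now consider classes $(\varnothing,\mathcal G)$ of inequality constraints, and we assume that the functions are twice continuously differentiable. We call $\mathcal G$ *full* if $\{\nabla g(x)\mid g\in\mathcal G\}=\Re^n$ for every $x\in\Omega$.

**Lemma 10:** Let $\mathcal G$ be full and admit Lagrange multipliers unconditionally. If $g\in\mathcal G$ and $\nabla g(x^*)=0$, then $\nabla^2g(x^*)$ is negative semidefinite.

**Proof:** Suppose that $v'\nabla^2g(x^*)v>0$. Choose finitely many vectors $a_j$ with $a_j'v<0$ such that $d'\nabla^2g(x^*)d>0$ for all nonzero $d$ in the cone $\{d\mid a_j'd\le0\text{ for all }j\}$. A sufficiently narrow polyhedral cone around $v$ has this property. Choose $g_j\in\mathcal G$ with $\nabla g_j(x^*)=a_j$.

The point $x^*$ is an isolated solution of the system $g\le g(x^*)$, $g_j\le g_j(x^*)$. Otherwise, a limiting direction $d$ of other solutions would lie in the cone and satisfy $d'\nabla^2g(x^*)d\le0$. Hence $x^*$ is a local minimum of $f(x)=-v'x$, and multipliers give $v=\sum_j\mu_ja_j$ with $\mu\ge0$. This is impossible, since $a_j'v<0$ for all $j$. **Q.E.D.**

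Large models are usually assembled by applying a few basic functions to groups of variables and adding the results. The following definition describes the classes that arise in this way.

**Definition 3:** Let $J\subset\Re$ be an open interval. A *library* is a family $\mathcal L$ of $C^2$ functions $\psi:J^k\to\Re$, where $k$ may depend on $\psi$. We denote by $\mathcal G_n$ the set of finite nonnegative combinations of the functions $x\mapsto\psi(x_{i_1},\ldots,x_{i_k})$ on $J^n$, where $\psi\in\mathcal L$ and indices may be repeated. The library is *two-sided* if for each $t\in J$ there are $b_+,b_-\in\mathcal G_1$ with $\dot b_+(t)>0>\dot b_-(t)$.

Two-sidedness says that the library can locally bound a variable from above and from below. It implies that every $\mathcal G_n$ is full.

**Proposition 2:** For a two-sided library $\mathcal L$, the following are equivalent:

(a) For every $n$, the class $\mathcal G_n$ admits Lagrange multipliers unconditionally.

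(b) For every $n$, the class $\mathcal G_n$ is unconditionally pseudonormal.

(c) There is a locally bounded function $a:J\to\Re$ such that for all $\psi\in\mathcal L$, $x\in J^k$, and $v\in\Re^k$,

$$
v'\nabla^2\psi(x)v+\sum_{i=1}^k\frac{\partial\psi(x)}{\partial x_i}\,a(x_i)\,v_i^2\le0.\tag{4.1}
$$

(d) There is a $C^1$ diffeomorphism $\chi$ from an open interval onto $J$ such that $\psi(\chi(y_1),\ldots,\chi(y_k))$ is concave in $y$ for every $\psi\in\mathcal L$.

**Proof:** If (d) holds, CQ3 holds in the coordinates $y$, which gives (b) by [BeO02]. By (1.3), (b) implies (a).

*(a) implies (c).* We combine Farkas' Lemma with a symmetrization, in analogy with the construction of fractional polymorphisms in discrete optimization [KTZ15]. Introduce an unknown $\Gamma(t,s)$ for each $(t,s)\in J\times\Re$, and consider the linear inequalities

$$
v'\nabla^2\psi(x)v+\sum_{i=1}^k\frac{\partial\psi(x)}{\partial x_i}\,\Gamma(x_i,v_i)\le0,\qquad\psi\in\mathcal L,\ x\in J^k,\ v\in\Re^k.\tag{4.2}
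$$

Suppose that finitely many of them, with data $(\psi_l,x^l,v^l)$, are inconsistent. By Farkas' Lemma, there are weights $\mu_l\ge0$ for which the coefficients of all the unknowns cancel, while

$$
\sum_l\mu_l\,(v^l)'\nabla^2\psi_l(x^l)v^l>0 .
$$

List the distinct pairs $(x_i^l,v_i^l)$ as $(t_1,s_1),\ldots,(t_n,s_n)$, and assign one variable to each pair. Apply each $\psi_l$ to the variables assigned to its pairs, and form the weighted sum $g\in\mathcal G_n$. Then $\nabla g(t)=0$ and $s'\nabla^2g(t)s>0$, contrary to Lemma 10. Thus every finite subsystem of (4.2) is consistent.

For $b\in\mathcal G_1$, the inequality $\ddot b(t)s^2+\dot b(t)\Gamma(t,s)\le0$ follows from finitely many of the inequalities (4.2). Taking $b=b_\pm$ confines each unknown to a compact interval. It also gives $|\Gamma(t,s)|\le Ks^2$, with $K$ locally independent of $t$. By Tychonoff's theorem, the solution set of (4.2) is nonempty and compact in the product topology. It is clearly convex.

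For $\lambda\ne0$, the continuous linear maps

$$
(R_\lambda\Gamma)(t,s)=\lambda^{-2}\,\Gamma(t,\lambda s)
$$

commute and preserve the solution set. The Markov–Kakutani theorem ([DuS58], Th. V.10.6) states that commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Here a fixed point has the form $\Gamma(t,s)=a(t)s^2$, with $a$ locally bounded. This proves (c).

*(c) implies (d).* Replace $a$ by its upper semicontinuous envelope. Inequality (4.1) is preserved, because we can pass to the limit along a separately chosen sequence in each coordinate. So we may assume that $a$ is measurable. Fix $t_0\in J$, and let $\chi$ be the inverse of the function

$$
t\mapsto\int_{t_0}^t\exp\Big(-\int_{t_0}^{\tau}a(\sigma)\,d\sigma\Big)d\tau .
$$

Then $\dot\chi$ is positive and locally Lipschitz, and $\ddot\chi=a(\chi)\dot\chi^2$ almost everywhere. Along any line $y+sd$, the functions $x_i(s)=\chi(y_i+sd_i)$ satisfy $\ddot x_i=a(x_i)\dot x_i^2$ almost everywhere. The function $s\mapsto\psi(x(s))$ has a locally Lipschitz derivative, and by (4.1) its second derivative is nonpositive almost everywhere. It is therefore concave. **Q.E.D.**

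Thus, for two-sided libraries, CQ3 is necessary up to a single global change of the scalar variable. If both $\psi$ and $-\psi$ belong to the library, so that $\psi$ can be used in equations, it becomes affine. Condition (c) is a test that involves only the library functions and is linear in the unknown $a$. The choice $a=0$ gives ordinary concavity, and $a(t)=1/t$ on $(0,\infty)$ gives the logarithmic substitution of geometric programming.

When the number of variables is fixed, suitable coordinates need not exist (see Example 6). Concavity persists, however, along curved paths.

**Proposition 3:** Let $\mathcal G$ be a full convex cone of $C^2$ functions on an open set $\Omega\subset\Re^n$. The following are equivalent:

(a) $\mathcal G$ admits Lagrange multipliers unconditionally.

(b) $\mathcal G$ is unconditionally pseudonormal.

(c) Each point of $\Omega$ has a neighborhood in which any two points are joined by a smooth path $\gamma:[0,1]\to\Omega$ such that $g\circ\gamma$ is concave for all $g\in\mathcal G$.

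**Proof:** Under (c), every stationary point of a function $\sum_j\mu_jg_j\in\mathcal G$ is a local maximum, which gives (b). By (1.3), (b) implies (a).

Assume (a), fix $x^*\in\Omega$, and define

$$
K(x,v)=\{w\mid\nabla g(x)'w+v'\nabla^2g(x)v\le0\ \text{ for all }g\in\mathcal G\}.
$$

Choose $2n$ members of $\mathcal G$ with gradients $\pm e_i$ at $x^*$. On a small closed ball $B\subset\Omega$ around $x^*$, their inequalities imply $\|w\|\le\kappa\|v\|^2$ for a constant $\kappa$. By Farkas' Lemma and Lemma 10, any finitely many of the inequalities are consistent. Hence $K(x,v)$ is nonempty and compact for $x\in B$. Since $K$ is locally bounded and has a closed graph, it has a Borel selection.

Take $x,z$ so close to $x^*$ that $\rho=\|z-x\|$ satisfies $4\kappa\rho\le1$ and the ball of radius $2\rho$ around $x$ lies in $B$. Let $\mathcal W$ be the set of $w\in L^2([0,1];\Re^n)$ with $\|w(t)\|\le\rho$ almost everywhere. It is convex, and it is compact and metrizable in the weak topology. For $w\in\mathcal W$, let $\gamma_w$ solve

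$$
\ddot\gamma=w,\qquad\gamma(0)=x,\qquad\gamma(1)=z.
$$

Then $\|\dot\gamma_w\|\le2\rho$, and $\gamma_w$ stays in $B$. Let $F(w)$ be the set of $u\in\mathcal W$ such that, for each $g\in\mathcal G$,

$$
\nabla g(\gamma_w)'u+\dot\gamma_w'\nabla^2g(\gamma_w)\dot\gamma_w\le0\qquad\text{almost everywhere}.
$$

This set is convex. It is nonempty, because a measurable selection from $K(\gamma_w,\dot\gamma_w)$ has norm at most $4\kappa\rho^2\le\rho$. The graph of $F$ is closed, because weak convergence of $w$ implies uniform convergence of $\gamma_w$ and $\dot\gamma_w$.

A map with closed graph from a compact convex subset of a locally convex space to its nonempty convex subsets has a fixed point [Gli52]. If $w\in F(w)$, then every $g\circ\gamma_w$ has a Lipschitz derivative and an almost everywhere nonpositive second derivative. This proves (c). **Q.E.D.**

## 5. EXAMPLES AND COUNTEREXAMPLES

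The first four examples concern Prop. 1, with $\mathcal G=\varnothing$. The last two concern Section 4.

**Example 1**

This example shows that Prop. 1 is false for $n=2$. Let $\mathcal H$ consist of $x_1$ and the functions $x_2-\cosh(x_1-a)$, $a\in\Re$. At each point their gradients take all directions up to sign, and any two are linearly independent. Hence the class is dense and admits multipliers unconditionally.

Suppose that (e) holds at $x^*$. Then every line meets $Y$ in a level set. Translations permute the level curves of the class, so for small $t\in\Re^2$ the map $y\mapsto\Psi^{-1}(\Psi(y)+t)$ preserves collinearity near $y^*=\Psi^{-1}(x^*)$. By [Shi95], it is a projective transformation $P_t$. The map $t\mapsto P_t$ is a continuous local homomorphism of Lie groups, so it is analytic. Thus $\Psi^{-1}(x^*+t)=P_t(y^*)$ is analytic in $t$.

By the chain rule, graphs $x_2=u(x_1)$ that are straightened by a fixed $C^2$ diffeomorphism satisfy an equation in which, at each point, $\ddot u$ is a polynomial in $\dot u$ of degree at most three. Our level curves satisfy $\ddot u=\sqrt{1+\dot u^2}$, and all slopes occur at each point. This is a contradiction.

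**Example 2**

No fixed degree of approximate density can replace density. Let $n\ge3$ and $\delta>0$. In the plane $x_3=\cdots=x_n=0$, fix a generic Desargues configuration of ten points and ten pairwise nonparallel lines. Choose a finite family of linear functions such that any $n$ are linearly independent and their normalized gradients are $\delta$-dense in the unit sphere. We can arrange that it includes $x_3,\ldots,x_n$ and functions $\ell_1,\ldots,\ell_{10}$, where $\ell_i$ is constant on the $i$th line.

Take a sequence of disjoint dilated copies of the ten points, shrinking to the origin. Add to $\ell_{10}$ a series of bump functions, convergent and small in the $C^1$ norm. Choose it so that, in each copy, it changes the value at exactly one of the three points on the tenth line. Any $n$ gradients remain linearly independent everywhere, so the new class admits multipliers unconditionally.

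If (e) held at the origin, a small copy would have nine collinear triples in the new coordinates, while its tenth triple would not be collinear. This contradicts Desargues' theorem.

**Example 3**

Without density, conditions (a) and (b) of Prop. 1 can also differ. Let $\mathcal H=\{x_1,\ldots,x_n,x_1x_2\}$, and consider a system that includes the product. If it also fixes $x_1$ or $x_2$, the product is affine on the affine set defined by the other constraints, so multipliers exist. Otherwise, the gradients of the distinct constraints are linearly independent unless $x_1=x_2=0$. At such a point the feasible set contains the line through it in each free coordinate direction, so multipliers again exist. However, the system $x_1x_2=0$ is not quasiregular at the origin.

**Example 4**

In Prop. 1, quasinormality cannot be replaced by pseudonormality, nor pseudolinearity by linearity. On $\Omega=\{x\mid x_2>0\}$, let $\mathcal H$ consist of the linear functions and $x_1/x_2$. Condition (e) holds in the original coordinates. At $e_2$, the constraints $x_1=0$ and $x_1/x_2=0$ have equal gradients, while the difference of the two functions takes both signs arbitrarily close to $e_2$. Thus pseudonormality fails, and no coordinates make both functions affine.

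**Example 5**

Two-sidedness is needed in Prop. 2. Let $\mathcal L$ consist of all $C^2$ functions of one variable with positive derivative. Each nonzero member of $\mathcal G_n$ has a nonzero, nonnegative gradient at every point, so $\mathcal G_n$ is unconditionally pseudonormal. Condition (c) fails, because $\ddot\psi(t)/\dot\psi(t)$ is unbounded above over $\psi\in\mathcal L$.

**Example 6**

The paths in Prop. 3 cannot be replaced by a change of coordinates. On the open unit disk, let $\mathcal G$ be the convex cone generated by

$$
g_\xi(x)=\log\frac{1-\|x\|^2}{\|x-\xi\|^2},\qquad\|\xi\|=1.
$$

These are the negatives of the Busemann functions of the hyperbolic plane. The cone is full, and its members are concave along hyperbolic geodesics of constant speed. Hence it admits multipliers unconditionally.

Suppose that all the $g_\xi$ were concave in some local coordinates. For $\xi\ne\zeta$, the function $g_\xi+g_\zeta$ attains its maximum exactly on the geodesic with endpoints $\xi$ and $\zeta$. This geodesic would be straight in the new coordinates, and $g_\xi$, which is an arc length parameter on it, would be affine along it. The hyperbolic point reflections $s_p$ would then locally be affine point reflections, so $s_ps_q$ and $s_ps_r$ would commute for nearby $p,q,r$. When these points are not on one geodesic, the two maps are hyperbolic translations with different axes, and they do not commute.
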